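# The Exact Price of Insensitivity in Adversarial Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sensitivity of a classifier can be measured by the derivatives of its accuracy with respect to the distribution of the data. We determine how much accuracy it costs to cancel these derivatives. Given $n$ independent observations, we require the first $k\approx\alpha n$ derivatives to vanish, which means that overwriting any $k$ observations leaves the accuracy of each class unchanged. For any number of classes and on any observation space, we find a single-letter formula for the best error exponent. It starts at the Chernoff information, decreases strictly with $\alpha$, and vanishes at a critical fraction. Beyond this fraction, two of the classes cannot be distinguished better than by guessing. The critical fraction is within a factor of two of the squared Hellinger distance between the closest classes, and equals it when the likelihood ratios are moderate.

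## I. Introduction

Classifiers often act on data that an adversary can alter. A designer therefore needs to know whether a sensitive classifier can be repaired, or whether every classifier of the same accuracy must be sensitive.

Al Makdah, Katewa, and Pasqualetti [1] define sensitivity as the norm of the gradient of the accuracy with respect to the parameters of the distributions. For two classes, a scalar observation, and under nondegeneracy assumptions, they show that perturbing the most accurate classifier lowers its sensitivity. They conjecture that the tradeoff extends to more general problems, and give numerical evidence for a tradeoff curve that depends only on the data. Their theorem is local. It does not say what it costs to remove the sensitivity, or when removal is impossible.

This paper answers both questions for independent observations and derivatives of every order. Cancelling the gradient, or any $o(n)$ derivatives, costs nothing in the error exponent. Cancelling $\alpha n$ derivatives always has a cost, which we compute exactly.

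**Related work:** Tradeoffs for norm-bounded perturbations are studied in [2], [3], and worst-case errors under contamination or compromised sensors in [4], [5]. These works seek a small error under attack, whereas we ask that the error not change. For a single distribution, our requirement is the correlation immunity, or resilience, of [6], [7]. Similar constraints appear in perfect sample privacy [8] and higher-order orthogonality [9]. Our exponent extends that of Chernoff [10]. The stability of Stein's exponent under suitably few defects is studied in [11], while here the number of defects is linear in $n$.

The closest technical results are the $L^2$ estimates for low-degree polynomials on the uniform Boolean cube in [12], [13]. We need instead a sharp $L^1$ estimate for arbitrary distributions. Our proofs borrow three ideas: squared Krawtchouk polynomials as extremal objects [13], [14], growth bounds for polynomials with a high-order zero [15], and the truncation of product states to few defects [16].

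**Contribution:** We obtain three results, which to our knowledge are new. First, we find the optimal error exponent of insensitive classifiers, and show that it is also the minimax exponent against manipulations of interaction order $k$. Second, we prove a sharp transition from exponentially reliable classification to guessing. Third, we locate this transition in terms of the Hellinger distance, and bound the accuracy of every binary classifier by its sensitivities at every sample size.

## II. Problem setup and preliminary notions

Let $P_1,\dots,P_M$ be probability measures on a measurable space $\mathcal X$. The classes are
$$\mathcal H_i:\ x=(x_1,\dots,x_n)\sim P_i^n,\qquad i=1,\dots,M,$$
with priors $p_i>0$. A classifier consists of measurable functions $c_i:\mathcal X^n\to[0,1]$ with $\sum_i c_i=1$, where $c_i(x)$ is the probability of deciding $\mathcal H_i$.

**Definition 1 (Accuracy of a classifier).** The accuracy on class $i$ is $a_i=\int c_i\,dP_i^n$, and the overall accuracy is $\mathcal A=\sum_i p_ia_i$. □

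Under $\mathcal H_i$, the adversary changes the law of $x_l$ to $P_i+\theta_{il}(R_{il}-P_i)$, where $R_{il}$ is any probability measure. The accuracy is then affine in each parameter $\theta_{il}$.

**Definition 2 (Sensitivity of order $j$).** The sensitivity $\mathcal S_j$ is the largest absolute entry of the $j$-th derivative of the accuracy at $\theta=0$, over all manipulations:
$$\mathcal S_j=\sup\ p_i\left|\int c_i\,d\Big[\bigotimes_{l\in J}(R_l-P_i)\otimes P_i^{J^c}\Big]\right|.$$
The supremum is over classes $i$, sets $J$ of $j$ coordinates, and probability measures $R_l$. A classifier is *$k$-insensitive* if $\mathcal S_1=\dots=\mathcal S_k=0$. □

Thus $\mathcal S_1$ is the sensitivity of [1] for arbitrary manipulations. Let $\mathcal V_k(P)$ be the linear span of the product probability measures with at most $k$ factors different from $P$. Expanding $R_l=P_i+(R_l-P_i)$ shows that a classifier is $k$-insensitive if and only if
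$$\int c_i\,d\nu=a_i\,\nu(\mathcal X^n)\qquad\text{for all } i \text{ and all }\nu\in\mathcal V_k(P_i).\tag{1}$$
Equivalently, setting any $k$ observations to arbitrary fixed values changes no $a_i$.

Let $\mathcal U_k(P)$ be the set of probability measures in $\mathcal V_k(P)$. If $\mathcal X$ is finite and $P$ has full support, these are the laws whose likelihood ratio to $P^n$ is a sum of functions of $k$ observations each. We study
$$e_{n,k}=\inf_{k\text{-insensitive}}(1-\mathcal A),\qquad \tilde e_{n,k}=\inf_{\text{all classifiers}}\ \sum_i p_i\sup_{\nu\in\mathcal U_k(P_i)}\int(1-c_i)\,d\nu .$$
By (1), $\tilde e_{n,k}\le e_{n,k}$.

**Remark 1 (Identical manipulations).** The value $e_{n,k}$ is unchanged if the derivatives must vanish only when all observations undergo the same manipulation. Indeed, average such a classifier over permutations of the coordinates. Then $\int(c_i-a_i)\,d(R^k\otimes P_i^{n-k})=0$ for every $R$, and polarization gives (1). □

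The tradeoff is described by a deformation of relative entropy.

**Definition 3 (Divergence at level $\alpha$).** A pair $(m,g)$ is *admissible* for $P$ if $0<m<1$ and $g$ is a measurable function with $\inf g>-m$, $g\le1$, and $\int g\,dP\le0$. For a probability measure $T$ and $\alpha\in[0,1]$, let
$$r=\frac{m+g}{1+mg}\in(0,1],\qquad F_\alpha(m,g;T)=\int\log r\,dT-(1-\alpha)\log m .$$
Let $I_\alpha(T\|P)$ be the supremum of $F_\alpha(m,g;T)$ over admissible pairs, and define
$$E(\alpha;P,Q)=\inf_T\max\{I_\alpha(T\|P),\,I_\alpha(T\|Q)\},\tag{2}$$
$$\alpha^*(P,Q)=\inf\{\alpha:E(\alpha;P,Q)=0\}.\qquad\square$$

Rounding $g$ downward shows that simple functions suffice in the supremum.

**Lemma II.1 (Properties of the divergence).** The function $I_\alpha(T\|P)$ is nonnegative, nonincreasing in $\alpha$, and jointly convex in $(\alpha,T)$. Moreover, $I_1=0$ and $I_0$ is the relative entropy $D$. If $\alpha_1<\alpha_2$ and $\delta=(\alpha_2-\alpha_1)/(1-\alpha_1)$, then every probability measure $R$ satisfies
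$$I_{\alpha_2}\big((1-\delta)T+\delta R\,\|\,P\big)\le I_{\alpha_1}(T\|P).\tag{3}$$

*Proof:* Nonnegativity follows from $g=0$ and $m\to1$. Each $F_\alpha$ is affine in $(\alpha,T)$ and decreasing in $\alpha$, and $F_1\le0$. Convexity and $I_1=0$ then give (3).

Recall that $D(T\|P)$ is the supremum of $\int\log u\,dT$ over positive simple $u$ with $\int u\,dP\le1$. Since $r$ is concave and increasing in $g$, we have $\int r\,dP\le m$, so $I_0\le D$. Conversely, $g=m(u-1)$ gives $r/m\to u$ as $m\to0$. ∎

It follows that $E(\cdot\,;P,Q)$ is convex and nonincreasing. It vanishes at $1/2$, by (3) applied to the mixture $(P+Q)/2$. Its value at $0$ is the Chernoff information.

## III. The exact tradeoff between accuracy and insensitivity

We make one assumption.

**A1:** The measures $P_i$ are distinct, and no two are mutually singular.

This says that all pairwise Chernoff informations are positive and finite. Let
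$$E(\alpha)=\min_{i\ne i'}E(\alpha;P_i,P_{i'}),\qquad \alpha^*=\min_{i\ne i'}\alpha^*(P_i,P_{i'}).$$

**Theorem III.1 (Accuracy versus order of insensitivity).** Assume A1, and let $n\to\infty$ with $k/n\to\alpha\in[0,1]$.

(i) The optimal errors satisfy
$$\lim-\tfrac1n\log e_{n,k}=\lim-\tfrac1n\log\tilde e_{n,k}=E(\alpha).$$

(ii) We have $0<\alpha^*\le1/2$. The function $E$ is continuous, strictly decreasing on $[0,\alpha^*]$, and zero on $[\alpha^*,1]$.

(iii) If $\alpha>\alpha^*(P_i,P_{i'})$, there is $b>0$ such that, for large $n$, every $k$-insensitive classifier has $a_i+a_{i'}\le1+e^{-bn}$.

For two classes, the best insensitive accuracy therefore tends to $1$ below $\alpha^*$, and to $\max(p_1,p_2)$ above it.

The proof uses five lemmas. The first two produce the classifier and the other three produce the adversary. For finite $\mathcal X$, let $\nu[t]$ be the $\nu$-mass of the sequences with empirical distribution, or type, $t$. Write $\|\nu\|=\sum_t|\nu[t]|$.

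**Lemma III.2 (Large deviations for signed measures).** If $\mathcal X$ is finite and $\nu\in\mathcal V_k(P)$, then every type $t$ satisfies
$$|\nu[t]|\le\|\nu\|\,e^{-nI_{k/n}(t\|P)}.$$

*Proof:* Consider the polynomial
$$\hat\nu(z)=\sum_t\nu[t]\prod_{w\in\mathcal X}z_w^{\,nt_w}.$$
It is bounded by $\|\nu\|$ on the closed unit polydisc. It is divisible by $(\sum_wP_wz_w)^{n-k}$, because this holds for each product measure spanning $\mathcal V_k(P)$.

Fix an admissible pair and a point $z_w=\omega_wr_w$ with $|\omega_w|=1$. For parameters $|\zeta_w|\le1$, let
$$h_w(\lambda)=\omega_w\frac{r_w+\zeta_w\lambda}{1+r_w\zeta_w\lambda},\qquad|\lambda|<1 .$$
Then $|h_w|\le1$ and $h(0)=z$. As $\zeta_w$ varies, $h_w(m)/\omega_w$ fills the disc whose real diameter has endpoints
$$\frac{r_w-m}{1-mr_w}=g_w\qquad\text{and}\qquad\frac{r_w+m}{1+mr_w}\ge m .$$
Since $g_w>-m$, this disc has center $u_w\ge0$, and its radius is $u_w-g_w$. Hence $\sum_wP_wh_w(m)$ fills the disc with center $\sum_wP_w\omega_wu_w$ and radius
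$$\sum_wP_w(u_w-g_w)\ge\sum_wP_wu_w .$$
That disc contains $0$, so we can choose the $\zeta_w$ with $\sum_wP_wh_w(m)=0$.

Now $\hat\nu\circ h$ is bounded by $\|\nu\|$ and has a zero of order at least $n-k$ at $m$. Dividing by $\big(\frac{\lambda-m}{1-m\lambda}\big)^{n-k}$ and applying the maximum principle gives $|\hat\nu(z)|\le m^{n-k}\|\nu\|$. This holds on the whole torus $|z_w|=r_w$, so Cauchy's estimate yields
$$|\nu[t]|\prod_wr_w^{\,nt_w}\le m^{n-k}\|\nu\|.$$
Optimizing over $(m,g)$ completes the proof. ∎

**Lemma III.3 (Reduction to a finite alphabet).** Suppose $E(\alpha;P,Q)<\infty$. Then the infimum in (2) is attained. For each $E'<E(\alpha;P,Q)$, there is a finite family of pairs with simple $g$, each admissible for $P$ or for $Q$, such that every $T$ has $F_\alpha(m,g;T)>E'$ for some member.

*Proof:* Suppose that every such finite family admits a $T$ with all values at most $E'$. We show that some probability measure then has both divergences at most $E'$. The second assertion follows by contraposition. The first follows with $E'=E(\alpha;P,Q)$, since for a finite family the minimization is over a compact simplex.

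Finitely additive probability measures form a compact set under setwise convergence. Hence one of them, $T$, satisfies all the constraints at once. The Yosida–Hewitt theorem [17] gives $T=T_c+T_p$ with both parts nonnegative and $T_c$ countably additive. It also gives, for every $\epsilon>0$, a measurable set $Z$ with $P(Z)<\epsilon$ and $T_p(Z^c)=0$.

Fix $\delta\in(0,1)$ and a pair $(m,g)$ admissible for $P$, with $g$ simple. Choose $Z$ with $P(Z)<\delta m/2$. Let $g'=1$ on $Z$ and $g'=(1-\delta)g-\delta m$ elsewhere. Then $(m,g')$ is admissible, $r'=1$ on $Z$, and $r'\ge(1-\delta)r$ everywhere. Therefore
$$E'\ge F_\alpha(m,g';T)\ge\int\log r\,dT_c+\log(1-\delta)-(1-\alpha)\log m .$$
Let $\delta\to0$, and argue likewise for $Q$. Since $\log r\le0$, any probability measure dominating $T_c$ has both divergences at most $E'$. ∎

We now construct the adversary. A *representation* of $T$ relative to $P$ is an identity
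$$T=\kappa\,(1+g/m)(1+mg)\,P+\mu,\tag{4}$$
where $0<m\le1$, $\kappa>0$, $\inf g>-m$, $g\le1$, $\int g\,dP=0$, and the measure $\mu\ge0$ is carried by $\{g=1\}$. Put $\sigma^2=\int g^2dP$ and $s=\mu(\mathcal X)$, so that $\kappa+\kappa\sigma^2+s=1$. The *cost* of the representation is
$$\beta=s+2\kappa\sigma^2=1-\kappa(1-\sigma^2).$$
The adversary will overwrite a fraction $s$ of the observations, and reweight the rest by a polynomial of degree about $2\kappa\sigma^2n$.

**Lemma III.4 (Existence of representations).** Let $T\ge\delta P$ for some $\delta>0$, and let $I_\alpha(T\|P)<\infty$. Then $T$ has a representation for each $m\in(0,1]$, with a continuous cost $\beta(m)$ and $\lim_{m\to0}\beta(m)\le\alpha$. If $I_\alpha(T\|P)=0$, then also $\beta(1)\le\alpha$.

*Proof:* Write $T=\tau P+T_s$, where $\tau\ge\delta$ and $T_s$ is carried by a $P$-null set $Z$. Given $m$ and $\kappa$, put $g=1$ on $Z$. Elsewhere, define $g\in(-m,1]$ by
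$$\kappa(1+g/m)(1+mg)=\min\{\tau,\ \kappa(1+m)^2/m\}.$$
The integral $\int g\,dP$ is continuous in $(m,\kappa)$. As $\kappa$ increases, it falls from $1$ to $-m$, strictly once it is below $1$. It therefore has a unique zero $\kappa(m)$, which is continuous in $m$. This gives (4) with a continuous cost.

At a point where $g\le0$ we have $\delta\le\tau\le\kappa$. Thus the truncation level $\kappa(1+m)^2/m$ diverges as $m\to0$, and $s\to T(Z)$. Integrating $(1-g)(m+g)\ge0$ gives $\sigma^2\le m$. Hence $\beta(m)\to T(Z)$. Since
$$F_\alpha(m,\mathbf 1_Z;T)=(T(Z)-\alpha)\log(1/m)$$
is bounded above, $T(Z)\le\alpha$.

Finally, let $g$ be the function obtained at $m=1$. The pair $(m,g)$ is admissible for $m$ close to $1$, and
$$F_\alpha(m,g;T)=(1-m)\Big[1-\alpha-\int\frac{1-g}{1+g}\,dT\Big]+O\big((1-m)^2\big).$$
By (4), the integral equals $1-\beta(1)$. So $I_\alpha(T\|P)=0$ forces $\beta(1)\le\alpha$. ∎

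**Lemma III.5 (An optimal manipulation).** Let $T$ have a representation with $m<1$ and cost $\beta<\liminf k/n$. For every $\phi:\mathcal X^n\to[0,1]$ with $\int\phi\,dT^n\ge1/2$, there is $\nu\in\mathcal U_k(P)$ such that
$$\int\phi\,d\nu\ge\exp\big(-nF_\beta(m,g;T)-o(n)\big),$$
where the $o(n)$ term does not depend on $\phi$.

*Proof:* Let $\bar T=(T-\mu)/(1-s)$ and $\gamma=\sigma^2/(1+\sigma^2)$, so that $\beta=s+2(1-s)\gamma$.

*Overwriting.* Under $T^n$, each coordinate is drawn from the normalization of $\mu$ with probability $s$, and from $\bar T$ otherwise. By Chebyshev's inequality and averaging, for large $n$ we can fix the positions and values of the former coordinates with two properties. The number $N$ of remaining coordinates satisfies $|N-(1-s)n|\le n^{2/3}$, and the restriction $\psi$ of $\phi$ satisfies $\int\psi\,d\bar T^N\ge1/3$.

*A polynomial that is large under $\bar T^N$.* Let $K_j$ be the $j$-th elementary symmetric polynomial in $g(x_1),\dots,g(x_N)$. Then $\int K_j^2\,dP^N=\binom Nj\sigma^{2j}$. Put $y=mg$ and
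$$G(\lambda)=\prod_{l=1}^N\big(1+\lambda y(x_l)\big)=\sum_jm^jK_j\lambda^j .$$
Fix a small $\eta>0$, and let $W=\{0\le j\le N:|j-\gamma N|\le\eta N\}$. We claim that, with $\bar T^N$-probability tending to one,
$$\sum_{j\in W}m^jK_j\ge G(1)/2 .\tag{5}$$
If $\sigma=0$, then $G\equiv1$ almost surely and (5) is trivial. Otherwise, (4) gives
$$\int\frac{y}{1+y}\,d\bar T=\gamma,\qquad\int\frac{y}{(1+y)^2}\,d\bar T=\frac{1-m^2}{1+\sigma^2}\int\frac{g^2}{1+mg}\,dP>0 .$$
We can therefore choose $0<\rho_-<1<\rho_+<1/m$, close to $1$, such that
$$\int\frac{y}{(1+\rho_\pm y)^2}\,d\bar T>0,\qquad\int\log\frac{1+\rho_\pm y}{1+y}\,d\bar T<(\gamma\pm\eta)\log\rho_\pm .\tag{6}$$
With probability tending to one, the empirical averages satisfy (6) with a fixed margin. We also have
$$|1+y\rho e^{\mathrm i\vartheta}|^2\le(1+\rho y)^2\exp\Big(-\frac{2\rho y(1-\cos\vartheta)}{(1+\rho y)^2}\Big).$$
The first inequality in (6) thus gives $|G(\lambda)|\le G(\rho_\pm)$ on the circles $|\lambda|=\rho_\pm$. By Cauchy's estimate, $m^j|K_j|\le G(\rho_\pm)\rho_\pm^{-j}$. For $j\notin W$, the second inequality in (6) makes one of these two bounds at most $e^{-bN}G(1)$, with a fixed $b>0$. Since $\sum_jm^jK_j=G(1)$, this proves (5).

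*Reweighting.* Let $\nu$ keep the fixed coordinates, and give the others a density proportional to $f=\sum_{j\in W}K_j^2$ with respect to $P^N$. The normalizing constant is at most $(1+\sigma^2)^N$. Each product term in $\nu$ alters at most
$$n-N+2(\gamma+\eta)N\le(\beta+2\eta)n+o(n)$$
factors, so $\nu\in\mathcal U_k(P)$ for small $\eta$ and large $n$.

On the event (5), the Cauchy–Schwarz inequality gives
$$f\ge\frac{G(1)^2\,m^{-2(\gamma-\eta)N}}{4(N+1)}.$$
Moreover, $(1+mg)^2P=m(1+\sigma^2)\,r^{-1}\bar T$. Applying the law of large numbers to $\log r$, we obtain for large $n$
$$\int\phi\,d\nu\ge\frac{m^{(1-2\gamma+2\eta)N}}{16(N+1)}\exp\Big(-N\int\log r\,d\bar T-\eta N\Big).$$
Now $(1-s)(1-2\gamma)=1-\beta$. Since $r=1$ holds $\mu$-almost everywhere, also $(1-s)\int\log r\,d\bar T=\int\log r\,dT$. Letting $\eta\to0$ completes the proof. ∎

**Lemma III.6 (Distributions that look alike).** Let $T=\kappa(1+g)^2P_i+\mu$ be a probability measure, where $\kappa>0$, $\int g\,dP_i=0$, $\sigma^2=\int g^2dP_i$, and $\mu\ge0$ has mass $s$. Let $\xi_1,\dots,\xi_n$ be independent and equal to $0,1,2$ with probabilities $\kappa,s,\kappa\sigma^2$. Put $\Lambda=s+\kappa\sigma^2+2\kappa\sigma$. Then every classifier and every $k$ satisfy
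$$\Big|\int c_i\,dT^n-a_i\Big|\le2\sqrt{\Pr\Big[\sum_l\xi_l>k\Big]}+\frac1{p_i}\sum_{j=1}^k\binom nj\Lambda^j\mathcal S_j .$$

*Proof:* Write $P=P_i$, $g_A=\prod_{l\in A}g(x_l)$, and $\Psi_J=\sum_{A\subseteq J^c}g_A$. Then
$$T^n=\sum_J\mu^J\otimes\kappa^{n-|J|}\Psi_J^2\,P^{J^c}.$$
Let $\Psi_J'$ retain the terms with $|J|+2|A|\le k$, and let $\nu$ be the measure obtained by replacing each $\Psi_J$ with $\Psi_J'$. The $g_A$ are orthogonal, so
$$\|\Psi_J^2-\Psi_J'^2\|_1\le2\|\Psi_J\|_2\,\|\Psi_J-\Psi_J'\|_2 .$$
With weights $s^{|J|}\kappa^{n-|J|}$, the squares of the two norms on the right sum to $1$ and to $\Pr[\sum_l\xi_l>k]$, respectively. By Cauchy–Schwarz, $|\int(c_i-a_i)\,d(T^n-\nu)|$ is at most the first term of the bound.

Next, $\nu$ is a partial sum in the expansion of
$$(\kappa P+\kappa gP+\kappa gP+\kappa g^2P+\mu)^{\otimes n},$$
and each of its terms has at most $k$ factors other than $\kappa P$. Write each of the five summands as its mass times $P$, plus a linear combination of differences $R-P$ with $R$ a probability measure. The masses are nonnegative and sum to $1$. The remaining coefficients have absolute values summing to at most $\Lambda$.

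After expansion, the terms with $j$ difference factors thus have total absolute weight at most $\binom nj\Lambda^j$, and none has $j>k$. The integral of $c_i-a_i$ against such a product is zero if $j=0$, and at most $\mathcal S_j/p_i$ in absolute value otherwise. ∎

*Proof of Theorem III.1:*

*Part (ii).* Each pairwise curve is finite, convex, nonincreasing, positive at $0$, and zero on $[1/2,1]$. It is therefore continuous on $(0,1]$ and strictly decreasing while positive. The finite family in Lemma III.3 gives lower semicontinuity in $\alpha$, and hence continuity at $0$. Taking the minimum over pairs proves (ii).

*Achievability in (i).* We may assume $E(\alpha)>0$. Fix $0<E'<E(\alpha)$ and apply Lemma III.3 to every pair of classes. Let $\mathcal F_i$ collect the resulting pairs that are admissible for $P_i$. Quantize $\mathcal X$ by the finite partition generated by all these functions. A $k$-insensitive classifier for the quantized data is $k$-insensitive for the original data.

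Let $\Omega_i$ contain the types $t$ with $F_\alpha(m,g;t)\le E'$ for all $(m,g)\in\mathcal F_i$. These sets are disjoint, and we enlarge them to a partition of the types. There are polynomially many types and finitely many values of $m$, so Lemma III.2 gives
$$\sum_{t\notin\Omega_i}|\nu[t]|\le\epsilon_n\|\nu\|\quad\text{for }\nu\in\mathcal V_k(P_i),\qquad\epsilon_n=e^{-nE'+o(n)}.\tag{7}$$
Maximizing the accuracy subject to (1), over classifiers that depend only on the type, is a feasible linear program. By duality, its value is
$$\min\Big\{\sum_t\max_i\nu_i[t]\ :\ \nu_i\in\mathcal V_k(P_i),\ \nu_i(\mathcal X^n)=p_i\Big\}.$$
For $t\in\Omega_i$, the maximum is at least $\nu_i[t]^+-\sum_{i'\ne i}|\nu_{i'}[t]|$. Also $\sum_t\nu_i[t]^+=(p_i+\|\nu_i\|)/2$ and $\|\nu_i\|\ge p_i$. Once $\epsilon_n\le1/4$, (7) shows that the value is at least
$$\sum_i\Big[\frac{p_i}2+\Big(\frac12-2\epsilon_n\Big)\|\nu_i\|\Big]\ge1-2\epsilon_n .$$
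Hence $\tilde e_{n,k}\le e_{n,k}\le2\epsilon_n$.

*Converse in (i).* Let $P_i,P_{i'}$ attain $E(\alpha)$. For any classifier and any $T$, one of $1-c_i$ and $1-c_{i'}$ has mean at least $1/2$ under $T^n$.

If $\alpha=0$, let $T$ minimize (2). For $P\in\{P_i,P_{i'}\}$, the law of large numbers for $\log(dT/dP)$ shows that $\int\phi\,dT^n\ge1/2$ implies $\int\phi\,dP^n\ge e^{-nD(T\|P)-o(n)}$. This is the required bound.

If $\alpha>0$, fix $0<\alpha_1<\alpha_2<\alpha_3<\alpha$. Mix a minimizer at level $\alpha_1$ with $(P_i+P_{i'})/2$. By (3), the resulting $T$ satisfies, for some $\delta>0$ and both $P\in\{P_i,P_{i'}\}$,
$$T\ge\delta P,\qquad I_{\alpha_2}(T\|P)\le E(\alpha_1;P_i,P_{i'}).\tag{8}$$
Apply Lemma III.4 to each such $P$. If $\beta(m)=\alpha_3$ for some $m<1$, that representation has $F_\beta\le I_{\alpha_2}(T\|P)$. Otherwise, continuity gives $\beta(m)<\alpha_3$ for all $m<1$, and $F_\beta\le\log(1/m)$ can be made arbitrarily small. In both cases, Lemma III.5 yields
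$$\limsup-\tfrac1n\log\tilde e_{n,k}\le E(\alpha_1;P_i,P_{i'}).$$
Letting $\alpha_1\uparrow\alpha$ proves (i).

*Part (iii).* Use (8) with $\alpha^*(P_i,P_{i'})<\alpha_1<\alpha_2<\alpha$, so that both divergences vanish. Lemma III.4 gives representations of $T$ relative to both classes, with $m=1$ and cost at most $\alpha_2$. The variables $\xi_l$ of Lemma III.6 have mean equal to this cost. Since $\int(c_i+c_{i'})\,dT^n\le1$, that lemma and Hoeffding's inequality give, for large $n$,
$$a_i+a_{i'}\le1+4\exp\Big(-\frac{(k-\alpha_2n)^2}{4n}\Big).\qquad∎$$

**Remark 2 (Complexity and randomization).** Every exponent below $E(\alpha)$ is attained with a fixed quantizer and a linear program of size polynomial in $n$. No more elaborate classifier can exceed $E(\alpha)$.

If the $P_i$ are nonatomic and $k<n$, the classifier can be made deterministic. Repeated bisection of the quantizer cells by Lyapunov's convexity theorem gives a variable $U(x_l)$ that is uniform on $[0,1]$ and independent of the cell under every $P_i$. The sum $\sum_lU(x_l)\bmod1$ then supplies the randomization as long as one observation is untouched. □

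## IV. An illustrative example

For symmetric problems with moderate likelihood ratios, the whole curve depends on one number, the Bhattacharyya coefficient $B=\int\sqrt{dP\,dQ}$.

**Lemma IV.1 (Explicit tradeoff curve).** Let $P\ne Q$ be equivalent measures, and suppose that $\ell=\sqrt{dQ/dP}$ satisfies
$$\frac1{1+2B}\le\ell\le1+2B .\tag{9}$$
Then
$$E(\alpha;P,Q)\ge\sup_{0<v<1}\Big\{\frac\alpha2\log v+\Big(1-\frac\alpha2\Big)\log\frac{1+Bv}{B+v}\Big\},\tag{10}$$
and the right side is positive exactly when $\alpha<1-B$. Equality holds if $\ell$ under $P$ has the same law as $1/\ell$ under $Q$.

*Proof:* Given $v$, set
$$m^2=\frac{v(B+v)}{1+Bv},\qquad g_P=m\,\frac{\ell-B}{B+v},\qquad g_Q=m\,\frac{1/\ell-B}{B+v}.$$
These pairs are admissible, by (9) and the inequality $(B+v)(1+Bv)\ge v(1+B)^2$. They give
$$r_P=\frac vm\cdot\frac{\ell+v}{1+v\ell},\qquad r_Q=\frac vm\cdot\frac{1+v\ell}{\ell+v}.$$
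For every $T$, the average of the two values of $F_\alpha$ is therefore the expression in braces. This proves (10).

The expression vanishes at $v=1$, and its derivative is $[\alpha-(2-\alpha)\sigma^2]/(2v)$, where
$$\sigma^2=\int g_P^2\,dP=\frac{v(1-B^2)}{(B+v)(1+Bv)}$$
increases from $0$ to $(1-B)/(1+B)$. This gives the positivity statement.

For $0<\alpha<1-B$, the maximizer has $\sigma^2=\alpha/(2-\alpha)$. The probability measure $T\propto(\ell+v)(1+v\ell)P$ then has representations relative to both $P$ and $Q$, with $\mu=0$ and cost $\alpha$. Under the symmetry assumption, both values of $F_\alpha$ equal the right side of (10). Lemma III.5 and Theorem III.1 bound $E(\alpha';P,Q)$ by this value for all $\alpha'>\alpha$. Continuity and monotonicity give equality for every $\alpha$. ∎

Consider $n$ binary sensors, each of which reports the wrong class with probability $0.2$. Here $B=0.8$ and $\ell\in\{1/2,2\}$, so (10) is an equality. For $0<\alpha<0.2$, the maximizer solves $v+1/v=0.9/\alpha-2.5$.

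**Table I.** Optimal error exponent, in nats per sensor.

| $\alpha$ | 0 | 0.01 | 0.05 | 0.10 | 0.15 | 0.20 |
|---|---|---|---|---|---|---|
| $E(\alpha)$ | 0.2231 | 0.1946 | 0.1225 | 0.0616 | 0.0206 | 0 |

A classifier can have exponentially small error and be exactly unaffected by overwriting any 19% of the sensors. At 21%, every such classifier is asymptotically no better than guessing.

This limit concerns invariance, which is stronger than a small error under overwriting. Majority voting remains reliable when any fixed fraction below $3/8$ of the sensors is overwritten, but its error probability then grows by an exponential factor.

## V. Dependency of the tradeoff on the distributions

We now relate the critical fraction to the squared Hellinger distance $H^2=1-B$. We also treat classifiers whose sensitivities do not vanish.

**Theorem V.1 (Critical fraction and Hellinger distance).** Let $P,Q$ satisfy A1.

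(i) With equal priors, every classifier satisfies, for all $n$ and $k$,
$$\mathcal A\le\frac12+2\sum_{j=1}^k\binom nj(2H)^j\mathcal S_j+2\sqrt{\Pr[2Y>k]},\tag{11}$$
where $Y$ is binomial with parameters $n$ and $H^2/2$.

(ii) The critical fraction satisfies
$$H^2/2\le\alpha^*(P,Q)\le H^2,$$
with equality on the right under (9). Both constants are optimal.

*Proof:* (i) Let $T=(\sqrt P+\sqrt Q)^2/(2+2B)$, and write $Q=\ell^2P+Q_s$ with $Q_s$ singular to $P$. Then $T$ has the form required by Lemma III.6, with
$$g=\frac{\ell-B}{1+B},\qquad\kappa=1-\frac{H^2}2,\qquad\mu=\frac{Q_s}{2+2B}.$$
Thus $s+\kappa\sigma^2=H^2/2$. It follows that $\sum_l\xi_l$ is stochastically dominated by $2Y$, and that $\Lambda\le H^2/2+\sqrt2H\le2H$. The same holds with $P$ and $Q$ exchanged. Averaging the two bounds gives (11).

(ii) If $\alpha>H^2$, then (11) shows that the best insensitive accuracy tends to $1/2$. Theorem III.1(i) gives $E(\alpha;P,Q)=0$, so $\alpha^*\le H^2$. Under (9), Lemma IV.1 gives equality.

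If $\alpha>\alpha^*$, the proof of Theorem III.1(iii) provides a $T$ whose two representations have $m=1$ and $\kappa\ge1-\beta\ge1-\alpha$. Both $\int\sqrt{dT\,dP}$ and $\int\sqrt{dT\,dQ}$ are then at least $\sqrt{1-\alpha}$. By Cauchy–Schwarz,
$$2\sqrt{1-\alpha}\le\|\sqrt P+\sqrt Q\|_2=\sqrt{4-2H^2},$$
so $\alpha\ge H^2/2$. Finally, $\alpha^*\le1/2$ shows that $\alpha^*/H^2\to1/2$ as $H\to1$. ∎

**Remark 3 (Size of the sensitivities).** Suppose $nH^2\le C$ and $\mathcal A\ge1/2+\epsilon$. Take $k=\lceil16C/\epsilon^2\rceil$ in (11) and apply Markov's inequality. Then some $j\le k$ satisfies
$$\mathcal S_j\ge\tfrac{\epsilon}{4}\,e^{-2\sqrt C}\,n^{-j/2}.$$
In this regime, any fixed advantage over guessing forces a sensitivity of bounded order to exceed an explicit level. □

**Corollary V.2 (Nearby distributions).** Let $P_\theta$ be a one-parameter family that is differentiable in quadratic mean at $\theta$, with Fisher information $\mathcal I>0$. Then, as $\Delta\to0$,
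$$\alpha^*(P_\theta,P_{\theta+\Delta})=(1+o(1))\,\mathcal I\Delta^2/8 .$$

*Proof:* Since $H^2\sim\mathcal I\Delta^2/8$, Theorem V.1 gives the upper bound. For the lower bound, choose a finite partition with cells of positive probability that retains Fisher information at least $(1-\epsilon)\mathcal I$. Such a partition exists because simple functions approximate the score in $L^2$. Quantization restricts the admissible pairs, so it cannot increase $\alpha^*$. The quantized distributions satisfy (9) for small $\Delta$, and their critical fraction is therefore at least $(1-\epsilon-o(1))\,\mathcal I\Delta^2/8$. ∎

The corollary applies to the Gaussian and exponential testing problems of [1].

## VI. Conclusion and future work

For independent observations, the tradeoff between accuracy and order of insensitivity is given by the curve (2), which depends only on the class distributions. Insensitivity of sublinear order leaves the error exponent unchanged. At linear order it strictly lowers the exponent, and beyond a fraction governed by the Hellinger distance it makes reliable classification impossible. Open questions include the exact exponent when the sensitivities may be exponentially small rather than zero, the width of the transition at $\alpha^*$, and the extension to dependent observations.
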